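\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\lam}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\e}{\mathbf{e}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\ub}{ub}
\DeclareMathOperator{\rev}{rev}

\title{Operation-free Fiedler-like linearizations of polynomial and rational matrices and their exact bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
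\maketitle

\begin{abstract}
Let $P(\lam)$ be a square matrix polynomial of degree $m\ge2$. We consider all pencils obtained by multiplying a generalized Fiedler pencil of $P(\lam)$, called the core, on both sides by products of elementary matrices. We characterize the index tuples for which such a pencil is operation free when the assigned matrices are treated as indeterminates. The resulting family of admissible pencils strictly contains the operation-free extended generalized Fiedler pencils (EGFPs) of Das and Pillai. We prove that an admissible pencil, or an EGFP, is a strong linearization if and only if its matrix assignments are nonsingular, whether $P(\lam)$ is regular or singular.

For nonsingular assignments and $P(0)\ne0$, we determine the exact lower and upper block bandwidths of every admissible pencil and of every EGFP. This extends the known characterization of block penta-diagonal EGFPs to all bandwidths and removes its hypothesis on end indices. Under the same assumptions and for proper cores, these pencils can have bandwidths at most $p,q\ge1$ and minimal index shifts $\varepsilon$, $\eta$, where $\varepsilon+\eta=m-1$, exactly when $(p+q)(1+\min\{\varepsilon,\eta\})\ge m-1$. For admissible pencils with a proper core we also extend the linearization criterion and the bandwidth formula to rational matrices given by a minimal realization, and we give recovery rules for eigenvectors and minimal bases.
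\end{abstract}

\noindent\textbf{Key words.} Matrix polynomial, rational matrix, Fiedler pencil, strong linearization, bandwidth, wiring diagram, minimal indices.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 15A18, 15A22, 15A54.

\section{Introduction}
Eigenvalue problems for polynomial and rational matrices are usually solved by passing to a pencil with the same spectral data. Throughout the paper,
\begin{equation}\label{eq:P}
P(\lam)=\sum_{j=0}^m\lam^jA_j,\qquad A_j\in\C^{n\times n},\quad A_m\ne0,\quad m\ge2 .
\end{equation}
An $mn\times mn$ pencil $L(\lam)=\lam L_1-L_0$ is a \emph{linearization} of $P(\lam)$ if $U(\lam)L(\lam)V(\lam)=\diag(I_{(m-1)n},P(\lam))$ for some unimodular $U(\lam)$, $V(\lam)$. It is a \emph{strong linearization} if, in addition, $L_1-\lam L_0$ is a linearization of $\lam^mP(1/\lam)$.

Fiedler's factorization of the companion matrix \cite{Fie} led to the Fiedler and generalized Fiedler (GF) pencils \cite{AV,DDM,BDD}, and then to the Fiedler pencils with repetition \cite{VA} and their generalization, the GFPRs \cite{BDFR}. Das and Pillai \cite{DP} (see also \cite{Das}) collected these families into the extended generalized Fiedler pencils (EGFPs). They proved that an EGFP with nonsingular matrix assignments is a strong linearization \cite[Theorem~3.4]{DP}, and they gave a sufficient condition for it to be operation free \cite[Proposition~3.6]{DP}. They also characterized the block tridiagonal EGFPs and, provided that no end index of the underlying GF pencil is repeated, the block penta-diagonal ones \cite[Theorems~3.16 and~3.18]{DP}. Banded palindromic pencils are constructed in \cite{DApal}, and penta-diagonal scalar companion matrices are studied in \cite{EV}. In another direction, Bueno, Dopico, P\'erez, Saavedra and Zykoski \cite{BDPSZ} showed that proper GF pencils and GFPRs are extended block Kronecker pencils up to block permutations. Such permutations do not preserve the bandwidth.

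These results leave open whether the EGFPs exhaust the operation-free constructions, whether the nonsingularity hypothesis is needed when $P(\lam)$ is singular, and what the bandwidth of a general EGFP is. The last question is not answered by dropping the hypothesis on end indices. For $m=5$, the EGFP
\begin{equation}\label{eq:intro}
\big(\lam M^P_{(-1,-2,-5)}-M^P_{(0,3,4)}\big)M_3(X)=
\begin{bmatrix}
\lam A_5+A_4&-X&-I_n&0&0\\
A_3&\lam X-I_n&\lam I_n&0&0\\
-I_n&0&0&\lam I_n&0\\
0&0&0&-I_n&\lam I_n\\
0&\lam I_n&0&\lam A_2&\lam A_1+A_0
\end{bmatrix}
\end{equation}
(see Section~\ref{sec:tuples} for the notation) satisfies all the inequalities of \cite[Theorem~3.16]{DP}, but its $(5,2)$ block is nonzero.

For rational matrices, Rosenbrock strong linearizations were introduced in \cite{DAaff}. They have been built from GFPRs in \cite{DAstr} and from EGFPs in \cite[Theorem~4.6]{DP}. The recent paper \cite{BB} treats GFPRs for realizations with a polynomial state matrix.

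We answer the three questions for the pencils $M_\xi(X)\,T(\lam)\,M_\zeta(Y)$, where $T(\lam)$ is a GF pencil and $\xi$, $\zeta$ are index tuples with arbitrary signs. Our main results are as follows.
\begin{itemize}
\item With indeterminate assignments, such a pencil is operation free if and only if its tuples satisfy two combinatorial conditions (Theorem~\ref{thm:free}). We then call it admissible. There are admissible pencils that are not EGFPs.
\item An admissible pencil, or an EGFP, is a strong linearization of a regular or singular $P(\lam)$ if and only if its assignments are nonsingular (Theorem~\ref{thm:strong}).
\item If the assignments are nonsingular and $A_0\ne0$, the lower and upper block bandwidths of an admissible pencil, or of an EGFP, are the lengths of the longest ascending and descending runs in its tuples (Theorem~\ref{thm:band} and Corollary~\ref{cor:band}). Under these assumptions and for proper $T(\lam)$, we find the exact trade-off between the bandwidths and the shifts of the minimal indices (Theorem~\ref{thm:trade}).
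\item For admissible pencils with proper $T(\lam)$, the linearization criterion and the bandwidth formula extend to minimal realizations of rational matrices (Theorem~\ref{thm:rat}). These pencils are extended block Kronecker pencils up to block permutations (Theorem~\ref{thm:kron}), which extends the main result of \cite{BDPSZ}.
\end{itemize}

Our tools are wiring diagrams and path expansions of matrix products. Both are classical; see \cite{FZ}, and \cite{Pan} for banded permutations. Diagrams were applied to Fiedler pencils with repetition by Del Corso and Poloni \cite{DCP}. For tuples of one sign, the operation-free criterion is the successor infix property of Vologiannidis and Antoniou \cite{VA}. The role of nonsingular assignments for GFPRs was studied in \cite{BDFR}, and we claim no priority for that subfamily.

Section~\ref{sec:prelim} sets up the diagrams. Section~\ref{sec:adm} treats admissible pencils and their bandwidth, Section~\ref{sec:rat} rational matrices, and Section~\ref{sec:rec} recovery and minimal indices. Three technical proofs are placed in the appendices.

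\medskip
\noindent\textbf{Notation.} We write $\{a:b\}$ for the set of integers from $a$ to $b$, $e_j$ for the $j$-th column of $I_m$, and $\nul(M)$ for the dimension of the right null space of $M$. The block row or column $m-a$ of an $m\times m$ block matrix $M$ is called \emph{level} $a$, for $a\in\{0:m-1\}$. We put $\e_a:=e_{m-a}\otimes I_n$ and $M[a,b]:=\e_a^TM\e_b$. The \emph{lower bandwidth} $\lb(M)$ is the least $p\ge0$ such that $M[a,b]=0$ whenever $b-a>p$, and the \emph{upper bandwidth} is $\ub(M):=\lb(M^T)$. The same definitions apply to pencils. Thus block tridiagonal means $\lb,\ub\le1$, and block penta-diagonal means $\lb,\ub\le2$.

\section{Preliminaries}\label{sec:prelim}
Let $G(\lam)$ be a rational matrix with a minimal realization and system matrix
\begin{equation}\label{eq:G}
G(\lam)=P(\lam)+C(\lam E-A)^{-1}B,\qquad
\mathcal S(\lam)=\begin{bmatrix}P(\lam)&C\\B&A-\lam E\end{bmatrix},
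\end{equation}
where $E\in\C^{r\times r}$ is nonsingular and $r\ge1$. Minimality implies that $B\ne0$ and $C\ne0$. A square rational matrix is \emph{biproper} if it has a finite nonsingular limit at infinity.

\begin{definition}[\cite{DAaff}]\label{def:ros}
Let $\mathbb L(\lam)=\left[\begin{smallmatrix}L(\lam)&\mathcal C\\ \mathcal B&H-\lam K\end{smallmatrix}\right]$ be an irreducible system matrix, where $L(\lam)$ is an $mn\times mn$ pencil and $K\in\C^{r\times r}$ is nonsingular. Put $\mathbb G(\lam):=L(\lam)+\mathcal C(\lam K-H)^{-1}\mathcal B$. We call $\mathbb L(\lam)$ a \emph{Rosenbrock strong linearization} of $G(\lam)$ if
\begin{itemize}
\item[(a)] $\diag(U,U_0)\,\mathbb L\,\diag(V,V_0)=\diag(I_{(m-1)n},\mathcal S)$ for some unimodular $mn\times mn$ matrices $U,V$ and nonsingular constant matrices $U_0,V_0$, and
\item[(b)] $\mathcal O_\ell\,\lam^{-1}\mathbb G\,\mathcal O_r=\diag(I_{(m-1)n},\lam^{-m}G)$ for some biproper $\mathcal O_\ell,\mathcal O_r$.
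\end{itemize}
\end{definition}

\subsection{Index tuples}\label{sec:tuples}
An \emph{index} is one of the symbols $\pm0,\pm1,\dots,\pm m$, where $0$ and $-0$ are distinct. We call $\pm0,\pm m$ \emph{boundary} indices and the others \emph{inner} indices. The \emph{seat} $s(t)$ of an index $t$ is the level
\[
s(j):=j,\quad s(-j):=j-1\quad(1\le j\le m-1),\qquad s(\pm0):=0,\quad s(\pm m):=m-1 .
\]
Let $\Pi_j$ be the block permutation matrix that exchanges levels $j-1$ and $j$. For $X\in\C^{n\times n}$ and $s=s(t)$, the elementary matrices of \cite{BDFR} can be written as
\begin{equation}\label{eq:elem}
M_t(X)=\begin{cases}\Pi_{|t|}+\e_sX\e_s^T&\text{if $t$ is inner},\\
I_{mn}+\e_s(X-I_n)\e_s^T&\text{if $t$ is a boundary index}.\end{cases}
\end{equation}
We have $M_t(X)^T=M_t(X^T)$. Moreover, $M_t(X)^{-1}=M_{-t}(-X)$ for inner $t$, and $M_t(X)^{-1}=M_t(X^{-1})$ for a boundary index $t$ and nonsingular $X$.

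A \emph{matrix assignment} for a tuple $w=(t_1,\dots,t_N)$ is a tuple $X=(X_1,\dots,X_N)$ of $n\times n$ matrices, and $M_w(X):=M_{t_1}(X_1)\cdots M_{t_N}(X_N)$. The assignment is \emph{nonsingular} if $X_k$ is nonsingular whenever $t_k$ is a boundary index, that is, if $M_w(X)$ is nonsingular. We write $M^P_w$ when $-A_j$ is assigned to $j\in\{0:m-1\}$, $A_j$ to $-j$ for $j\in\{1:m\}$, $-A_0^{-1}$ to $-0$, and $A_m^{-1}$ to $m$.

A \emph{subtuple} is obtained by deleting entries, and $\rev(w)$ is $w$ read backwards. If $t\in w$, then $c_t(w)$ is the largest $p$ such that $(t,t+1,\dots,t+p)$ is a subtuple of $w$, and $i_t(w)$ is the largest $q$ such that $(t+q,\dots,t+1,t)$ is a subtuple of $w$. If $t\notin w$, both numbers are $-1$. A tuple of one sign has the \emph{successor infix property} (SIP) if $t+1$ occurs between any two occurrences of an index $t$.

Let $(\sig,\omega)$ be a permutation of $\{0:m\}$ and $\tau:=-\omega$. Assume that $A_0$ is nonsingular if $0\in\omega$, and that $A_m$ is nonsingular if $m\in\sig$. The \emph{GF pencil}
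\[
T(\lam):=\lam M^P_\tau-M^P_\sig
\]
is a strong linearization of $P(\lam)$ \cite{AV,DDM,BDD}. It is \emph{proper} if $0\in\sig$ and $m\in\omega$. If it is not proper, then $P(\lam)$ is regular.

\subsection{Wires and paths}
Fix $w=(t_1,\dots,t_N)$ and read it from left to right. For each level $a$, \emph{wire} $a$ starts at level $a$. At an inner index $\pm j$ the wires at levels $j-1$ and $j$ \emph{cross} and exchange their levels. At a boundary index no wire moves. We denote the final level of wire $a$ by $\pi_w(a)$.

The \emph{source} $a_k$ of position $k$ is the wire at level $s(t_k)$ just before this position, and the \emph{target} $b_k$ is the wire at that level just after it. If $t_k$ is inner, these are the two wires that cross; the source moves down if $t_k>0$ and up if $t_k<0$. If $t_k$ is a boundary index, then $a_k=b_k$, and we say that this wire \emph{carries} $t_k$.

A \emph{path} starts on a wire and follows it, with one exception. If it is on $a_k$ at position $k$, it may \emph{collect} $X_k$ and continue on $b_k$. This is optional at an inner index and compulsory at a boundary index. Multiplying out \eqref{eq:elem} gives
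\begin{equation}\label{eq:paths}
M_w(X)[a,b]=\sum_{\text{paths from level $a$ to level $b$}}\ (\text{ordered product of the collected matrices}),
\end{equation}
where an empty product is $I_n$.

\begin{definition}
A tuple $w$ is \emph{reduced} if no two wires cross twice. It has the \emph{signed SIP} if, between any two entries with the same seat $s$, there is an inner index equal to $s+1$ or to $-s$. It is \emph{admissible} if it is reduced and has the signed SIP.
\end{definition}

Reversing $w$ preserves these properties and exchanges sources with targets. Also, $M_w(X)^T=M_{\rev(w)}(X')$, where $X'$ lists the transposed matrices in reverse order. We refer to these facts as \emph{transposition}.

\begin{proposition}\label{prop:sip}
A tuple has the signed SIP if and only if there are no positions $k<l$ with $b_k=a_l$.
\end{proposition}

\begin{proof}
The indices that act on level $s$ are those with seat $s$ and the inner indices $s+1$, $-s$. If the signed SIP fails, take a closest offending pair $k<l$, with seat $s$. No index between them acts on level $s$, so $b_k=a_l$.

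Conversely, take $k<l$ with $b_k=a_l$ and $l-k$ minimal. By minimality this wire is neither a source nor a target between $k$ and $l$. Hence $s(t_k)=s(t_l)$ and no index between them acts on this level, so the signed SIP fails.
\end{proof}

\begin{lemma}\label{lem:unit}
Let $w=(u,v)$ have the signed SIP, and let wire $z$ be at level $a$ between $u$ and $v$. If $z$ is a target in $u$, then $\e_a^TM_v(\cdot)=\e_{\pi_w(z)}^T$. If $z$ is a source in $v$, then $M_u(\cdot)\e_a=\e_z$. Here $(\cdot)$ stands for any assignment.
\end{lemma}

\begin{proof}
In the first case $z$ is not a source in $v$, by Proposition~\ref{prop:sip}. So the only path through $v$ from level $a$ is the wire itself, and it collects nothing. The second case follows by transposition.
\end{proof}

\section{Admissible pencils of $P(\lam)$}\label{sec:adm}

\begin{definition}\label{def:prod}
Let $T(\lam)=\lam M^P_\tau-M^P_\sig$ be a GF pencil. Let $\xi$, $\zeta$ be tuples of indices from $\{-m:m-1\}$, with arbitrary assignments $X$, $Y$. We call
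\begin{equation}\label{eq:L}
L(\lam):=M_\xi(X)\,T(\lam)\,M_\zeta(Y)=\lam L_1-L_0
\end{equation}
a \emph{product pencil} with \emph{core} $T(\lam)$. The tuples of $L_0$ and $L_1$ are
\[
w_0:=(\xi,\sig,\zeta),\qquad w_1:=(\xi,\tau,\zeta).
\]
The pencil is \emph{reduced} (resp., \emph{admissible}) if both $w_0$ and $w_1$ are.
\end{definition}

The EGFPs of \cite{DP} are the product pencils with $\xi=(\tau_1,\sig_1)$ and $\zeta=(\sig_2,\tau_2)$, where $\sig_1,\sig_2$ take their indices from $\sig\setminus\{m-1,m\}$, $\tau_1,\tau_2$ take theirs from $\tau\setminus\{-1,-0\}$, and both
\[
\widehat\sig:=(\sig_1,\sig,\sig_2)\quad\text{and}\quad\widehat\tau:=(\tau_1,\tau,\tau_2)
\]
have the SIP. We do not make nonsingularity of the assignments part of this definition.

We call a tuple $w$ \emph{operation free} if, for $n=1$ and independent indeterminates $x_1,\dots,x_N$, every entry of $M_w(x)$ is $0$, $1$ or one of the $x_k$. A product pencil is operation free if $w_0$ and $w_1$ are. This is a property of the tuples, so cancellations caused by special assignments are disregarded.

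\begin{theorem}\label{thm:free}
A tuple, and hence a product pencil, is operation free if and only if it is admissible. If $w$ is admissible, then for every $n$ and every assignment $X$,
\begin{equation}\label{eq:blocks}
\begin{aligned}
M_w(X)[a_k,\pi_w(b_k)]&=X_k&&\text{for every position $k$},\\
M_w(X)[a,\pi_w(a)]&=I_n&&\text{for every wire $a$ that carries no boundary index}.
\end{aligned}
\end{equation}
These block positions are distinct, and all other blocks are zero.
\end{theorem}

\begin{proof}
Let $w$ be admissible. If a path collects $X_k$ and next $X_l$, then $b_k=a_l$, which Proposition~\ref{prop:sip} excludes. So each path collects at most one matrix. The paths that collect nothing are the wires without boundary indices. Exactly one path collects $X_k$: it follows $a_k$ and then $b_k$. For inner indices the pairs $(a_k,b_k)$ are distinct because $w$ is reduced. For boundary indices they have the form $(a,a)$, and no wire carries two boundary indices. Thus \eqref{eq:paths} gives \eqref{eq:blocks}.

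Conversely, assign independent indeterminates. Two different paths with the same starting level give different monomials, since exactly one of them collects $x_k$ at the position $k$ where they first part. If the signed SIP fails, then $b_k=a_l$ for some $k<l$, and some path collects both $x_k$ and $x_l$. Suppose that the signed SIP holds, but that two wires cross at positions $k<l$. Since $b_k\ne a_l$, we have $(a_k,b_k)=(a_l,b_l)$, so two different paths join level $a_k$ to level $\pi_w(b_k)$. In both cases $w$ is not operation free.
\end{proof}

The next result locates the EGFPs in this family. It shows that the sufficient condition of \cite[Proposition~3.6]{DP} is also necessary. The proof is in Appendix~\ref{app:egfp}.

\begin{proposition}\label{prop:egfp}
Every EGFP is reduced, and neither $w_0$ nor $w_1$ contains both $j$ and $-(j+1)$ for any $j\in\{0:m-1\}$. An EGFP is admissible if and only if $\sig$ does not contain both $m-1$ and $m$, and $\tau$ does not contain both $-1$ and $-0$. In particular, every EGFP with a proper core is admissible.
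\end{proposition}

\begin{example}
Let $m=3$, $\sig=(0,1,2)$, $\tau=(-3)$, $\xi=\emptyset$ and $\zeta=(-1)$. The tuples $(0,1,2,-1)$ and $(-3,-1)$ are admissible, and
\[
L(\lam)=\begin{bmatrix}\lam A_3+A_2&0&-I_n\\A_1&-I_n&\lam I_n-Y\\A_0&\lam I_n&\lam Y\end{bmatrix}.
\]
If $A_0\ne0$ and $Y\neq0$, this pencil is not an EGFP. Suppose that it is one, and let $w_0,w_1$ be its tuples as an EGFP. Since $L_0[0,2]\ne0$ and $-1$ cannot occur in $w_0$, the index $1$ occurs in $w_0$. Hence $-1\notin w_1$. Since $L_1[0,1]\ne0$, the index $1$ occurs in $w_1$. By the SIP it occurs there only once, because $2=m-1$ is not allowed in $\sig_1,\sig_2$ (see (iii) in Appendix~\ref{app:egfp}). Then no path leads from level $0$ to level $0$, which contradicts $L_1[0,0]=Y$.
\end{example}

To decide when \eqref{eq:L} is a strong linearization we use the following lemma, proved in Appendix~\ref{app:env}.

\begin{lemma}\label{lem:null}
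Let $w$ be admissible, and let positions $k$ and $l$ hold boundary indices with seats $m-1$ and $0$, respectively. Then $\nul(M_w(X))\ge\nul(X_k)+\nul(X_l)$ for every assignment $X$.
\end{lemma}

\begin{theorem}\label{thm:strong}
Let $L(\lam)$ in \eqref{eq:L} be an admissible pencil or an EGFP, and let $P(\lam)$ be regular or singular. Then $L(\lam)$ is a strong linearization of $P(\lam)$ if and only if $X$ and $Y$ are nonsingular assignments.
\end{theorem}

\begin{proof}
If the assignments are nonsingular, then $L(\lam)$ is strictly equivalent to the strong linearization $T(\lam)$.

Conversely, let $L(\lam)$ be a strong linearization. If the core is not proper, then $P(\lam)$ is regular. Hence so is $L(\lam)$, and $M_\xi(X)$, $M_\zeta(Y)$ are nonsingular. If the core is proper, then $L(\lam)$ is admissible by hypothesis or by Proposition~\ref{prop:egfp}. Evaluating the two unimodular equivalences at $\lam=0$ gives
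\begin{equation}\label{eq:nullities}
\nul(L_0)=\nul(A_0),\qquad\nul(L_1)=\nul(A_m).
\end{equation}
The tuple $w_1$ contains the index $-m$ of $\tau$, with the matrix $A_m$. If a singular matrix were assigned to an index $0$ of $\xi$ or $\zeta$, Lemma~\ref{lem:null} would give $\nul(L_1)>\nul(A_m)$. Likewise $w_0$ contains the index $0$ of $\sig$, with the matrix $-A_0$. A singular matrix assigned to an index $-m$ of $\xi$ or $\zeta$ would give $\nul(L_0)>\nul(A_0)$. Both conclusions contradict \eqref{eq:nullities}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:strong} does not hold for all reduced pencils. Take $m=2$, $\sig=(0,1)$, $\xi=\emptyset$ and $\tau=\zeta=(-2)$. If the last column of $P(\lam)$ is zero and $Y=\diag(I_{n-1},0)$, then $L(\lam)=T(\lam)$ is a strong linearization although $Y$ is singular.
\end{remark}

\subsection{Exact bandwidth}
Let $|w|$ be the tuple obtained from $w$ by deleting the boundary indices and dropping the signs. An \emph{ascending run} of $w$ is a subtuple $(j,j+1,\dots,j+k-1)$ of $|w|$, and a \emph{descending run} is a subtuple $(j+k-1,\dots,j+1,j)$ of $|w|$. Their greatest lengths are
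\[
\rho^+(w):=1+\max_{1\le j\le m-1}c_j(|w|),\qquad\rho^-(w):=1+\max_{1\le j\le m-1}i_j(|w|).
\]
The following proposition gives the whole staircase that bounds the nonzero blocks of a reduced product. For scalar nonsingular factors it reflects the classical fact that a reduced product lies in the Bruhat cell of its permutation; see \cite{FZ}. We prove it directly in Appendix~\ref{app:env}.

\begin{proposition}\label{prop:env}
Let $w$ be reduced, let $X$ be any assignment, and let $\ell\in\{0:m-1\}$. Put $g(\ell):=\ell+1+c_{\ell+1}(|w|)$. Then the following hold.
\begin{itemize}
\item[(a)] $g(\ell)=\max_{a\le\ell}\pi_w(a)$, and $M_w(X)[a,b]=0$ whenever $a\le\ell$ and $b>g(\ell)$.
\item[(b)] Let $a\le\ell$ be the wire with $\pi_w(a)=g(\ell)$. Then $M_w(X)[a,g(\ell)]$ is the ordered product of the matrices assigned to the boundary indices carried by wire $a$.
\end{itemize}
\end{proposition}

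\begin{theorem}\label{thm:band}
Let $L(\lam)$ be a reduced product pencil, for instance an admissible pencil or an EGFP. If its assignments are nonsingular and $A_0\ne0$, then
\[
\lb(L)=\max\{\rho^+(w_0),\rho^+(w_1)\},\qquad
\ub(L)=\max\{\rho^-(w_0),\rho^-(w_1)\}.
\]
Without these two assumptions the right-hand sides are still upper bounds.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:env} to $w_i$, $i=0,1$. Part (a) gives $\lb(L_i)\le\max_\ell(g(\ell)-\ell)=\rho^+(w_i)$.

Under the two assumptions, all matrices assigned to boundary indices of $w_i$ are nonsingular, with at most one exception. The exception is $-A_0$ for $i=0$ and $A_m$ for $i=1$, and it is nonzero. So the product in part (b) is nonzero, and $\lb(L_i)\ge g(\ell)-a\ge g(\ell)-\ell$ for every $\ell$. This proves the first formula. The second follows by transposition.
\end{proof}

Thus the bandwidth does not depend on the matrices assigned to inner indices, even if they vanish. For an EGFP the formula can be written in terms of the six defining tuples. We call $d\in\{1:m-2\}$ a \emph{junction} if $d\in\omega$ and $d+1\in\sig$.

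\begin{corollary}\label{cor:band}
Let $L(\lam)$ be an EGFP with nonsingular assignments, and let $A_0\ne0$. Delete the boundary indices from all tuples. Then $\lb(L)$ is the largest of the numbers
\[
1+c_t(\widehat\sig),\quad 1+i_{-t}(\widehat\tau),\quad
2+i_{-d}(\tau_1)+c_{d+1}(\widehat\sig),\quad 2+i_{-d}(\tau_1,\tau)+c_{d+1}(\sig_2),
\]
and $\ub(L)$ is the largest of the numbers
\[
1+i_t(\widehat\sig),\quad 1+c_{-t}(\widehat\tau),\quad
2+i_{d+1}(\widehat\sig)+c_{-d}(\tau_2),\quad 2+i_{d+1}(\sig_1)+c_{-d}(\tau,\tau_2).
\]
Here $t$ ranges over $\{1:m-1\}$ and $d$ over the junctions.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:egfp}, an ascending run of $w_0$ or $w_1$ consists of negative indices followed by positive ones. The first two terms measure the runs of one sign. A run with both signs passes from $-d$ to $d+1$ at a junction $d$.

In $w_0=(\tau_1,\sig_1,\sig,\sig_2,\tau_2)$ the negative part of such a run lies in $\tau_1$ and the positive part in $\widehat\sig$. This gives the third term. In $w_1=(\tau_1,\sig_1,\tau,\sig_2,\tau_2)$ there are two cases. If the positive part starts in $\sig_1$, the negative part lies in $\tau_1$, and the run also occurs in $w_0$. Otherwise the positive part lies in $\sig_2$ and the negative part in $(\tau_1,\tau)$, which gives the fourth term.

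Each term is the length of an actual run, possibly with an empty part. So Theorem~\ref{thm:band} yields $\lb(L)$, and transposition yields $\ub(L)$.
\end{proof}

\begin{remark}
The hypothesis of \cite[Theorem~3.16]{DP} on end indices implies that $d+1\notin\sig_1,\sig_2$ and $-d\notin\tau_1,\tau_2$ for every junction $d$. The junction terms are then bounded by the other terms, and bandwidth $2$ gives the penta-diagonal criterion of \cite{DP}. For \eqref{eq:intro} this hypothesis fails, and the junction $d=2$ contributes $2+i_{-2}(\tau)+c_3(\sig_2)=3$.

Two conventions matter here. First, boundary indices must not be counted: for $m=3$ and $\sig=(0,1,2,3)$ we have $c_1(\sig)=2$, although every $3\times3$ block pencil is block penta-diagonal. Second, $A_0\ne0$ is needed: for $m=3$, $\sig=(0,1,2)$, $\xi=\zeta=\emptyset$ and $A_0=0$, the lower bandwidth is $1$ and not $2$.
\end{remark}

\section{Rosenbrock strong linearizations of rational matrices}\label{sec:rat}
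In this section $L(\lam)$ is admissible and has a proper core. Let the wire of $w_0$ that carries the index $0$ of $\sig$ start at level $\alpha_0$ and end at level $\beta_0$. Define $\alpha_m$, $\beta_m$ in the same way from the index $-m$ of $\tau$ in $w_1$. By \eqref{eq:blocks},
\[
L_0[\alpha_0,\beta_0]=-A_0,\qquad L_1[\alpha_m,\beta_m]=A_m .
\]

\begin{lemma}\label{lem:pos}
For all assignments $X$ and $Y$,
\begin{align*}
\e_{c_0(\sig)}^TM_\zeta(Y)&=\e_{\beta_0}^T,& M_\xi(X)\e_{i_0(\sig)}&=\e_{\alpha_0},\\
\e_{m-1-c_{-m}(\tau)}^TM_\zeta(Y)&=\e_{\beta_m}^T,& M_\xi(X)\e_{m-1-i_{-m}(\tau)}&=\e_{\alpha_m}.
\end{align*}
\end{lemma}

\begin{proof}
Since $\sig$ has no repeated index, the wire that carries $0$ climbs along the subtuple $(0,1,\dots,c_0(\sig))$ and leaves $\sig$ at level $c_0(\sig)$. It is a target in $\sig$, so Lemma~\ref{lem:unit} gives the first identity. Similarly, the wire that carries $-m$ descends along $(-m,-m+1,\dots,-m+c_{-m}(\tau))$ and leaves $\tau$ at level $m-1-c_{-m}(\tau)$. This gives the third identity. The other two follow by transposition.
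\end{proof}

For the realization \eqref{eq:G} we define
\begin{equation}\label{eq:LL}
\mathbb L(\lam):=\begin{bmatrix}L(\lam)&\e_{\alpha_0}C\\B\e_{\beta_0}^T&A-\lam E\end{bmatrix}.
\end{equation}
So $C$ is placed in the block row of $A_0$, and $B$ in its block column. For an EGFP, \cite[Lemma~4.4]{DP} gives $\alpha_0=i_0(\sig_1,\sig)$ and $\beta_0=c_0(\sig,\sig_2)$, and \eqref{eq:LL} is the pencil of \cite[Definition~4.1]{DP}. We regard $\mathbb L(\lam)$ as an $(m+1)\times(m+1)$ block pencil whose last block row and column form level $-1$.

\begin{theorem}\label{thm:rat}
Let $L(\lam)$ be admissible with a proper core, and let \eqref{eq:G} be a minimal realization. Then $\mathbb L(\lam)$ is a Rosenbrock strong linearization of $G(\lam)$ if and only if $X$ and $Y$ are nonsingular assignments. In that case, if $A_0\ne0$,
\[
\lb(\mathbb L)=\max\{\rho^+(w_0),\rho^+(w_1),\beta_0+1\},\qquad
\ub(\mathbb L)=\max\{\rho^-(w_0),\rho^-(w_1),\alpha_0+1\}.
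\]
\end{theorem}

\begin{proof}
Let $\mathbb T(\lam)$ be the pencil \eqref{eq:LL} for $\xi=\zeta=\emptyset$. It is a Rosenbrock strong linearization of $G(\lam)$ by \cite[Theorem~4.6]{DP}. Lemma~\ref{lem:pos} gives
\begin{equation}\label{eq:LT}
\mathbb L(\lam)=\diag(M_\xi(X),I_r)\,\mathbb T(\lam)\,\diag(M_\zeta(Y),I_r).
\end{equation}
For nonsingular assignments this transformation preserves irreducibility and both conditions of Definition~\ref{def:ros}.

Conversely, the leading $mn\times mn$ block of condition (a) reads $ULV=\diag(I_{(m-1)n},P)$, so $\nul(L_0)=\nul(A_0)$. Letting $\lam\to\infty$ in condition (b) gives $\nul(L_1)=\nul(A_m)$. Thus \eqref{eq:nullities} holds, and the assignments are nonsingular as in the proof of Theorem~\ref{thm:strong}.

Finally, the nonzero blocks $B$ and $C$ lie at distances $\beta_0+1$ and $\alpha_0+1$ from the block diagonal. The bandwidth formulas now follow from Theorem~\ref{thm:band}.
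\end{proof}

\begin{remark}
The terms $\alpha_0+1$ and $\beta_0+1$ are missing from \cite[Corollaries~4.8 and~4.9]{DP}, and they cannot be omitted. For $m=3$, $\sig=(0,1,2)$, $\tau=(-3)$ and $\xi=\zeta=\emptyset$, the conditions stated there for penta-diagonality hold. However, $B$ lies in the first block column, so $\lb(\mathbb L)=3$.
\end{remark}

\section{Recovery of eigenvectors, minimal bases and minimal indices}\label{sec:rec}
All cores in this section are proper. The positions of $A_0$ and $A_m$ also give the recovery rules.

\begin{theorem}\label{thm:rec}
Let $L(\lam)$ be admissible, with a proper core and nonsingular assignments.
\begin{itemize}
\item[(a)] If $P(\lam)$ is singular, then $\e_{\beta_0}^T$ (resp., $\e_{\alpha_0}^T$) maps right (resp., left) minimal bases of $L(\lam)$ to those of $P(\lam)$. If $P(\lam)$ is regular, the same holds for bases of the eigenspaces at a finite eigenvalue.
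\item[(b)] If $P(\lam)$ is regular, then $\e_{\beta_m}^T$ (resp., $\e_{\alpha_m}^T$) maps bases of the right (resp., left) eigenspace of $L(\lam)$ at $\infty$ to those of $P(\lam)$.
\item[(c)] Part (a) holds for $\mathbb L(\lam)$ and $\mathcal S(\lam)$, with the maps $\diag(\e_{\beta_0}^T,I_r)$ and $\diag(\e_{\alpha_0}^T,I_r)$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\xi=\zeta=\emptyset$, parts (a) and (b) are in \cite[Theorems~3.2, 3.4, 4.1 and~4.2]{BDD}, and part (c) is in \cite[Theorems~5.18 and~5.19]{DP}. In general, multiplication by the constant nonsingular matrices $M_\zeta(Y)$ and $M_\xi(X)^T$ takes the right and left bases of $L(\lam)$ to those of $T(\lam)$. The same holds for $\mathbb L(\lam)$ and $\mathbb T(\lam)$ by \eqref{eq:LT}. Lemma~\ref{lem:pos} computes the composite maps.
\end{proof}

To describe the minimal indices, we give each $j\in\{0:m-1\}$ one of four types:
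\begin{itemize}
\item type 1 if $(j+1,j)$ is a subtuple of $\sig$ or $(j,j+1)$ is a subtuple of $\omega$;
\item type 2 if $(j,j+1)$ is a subtuple of $\sig$ or $(j+1,j)$ is a subtuple of $\omega$;
\item type 3 if $j\in\omega$ and $j+1\in\sig$;
\item type 4 if $j\in\sig$ and $j+1\in\omega$.
\end{itemize}
Let $\nu_i$ count the numbers of type $i$. Since the core is proper, $\nu_4=\nu_3+1$. We define the \emph{shifts} of the core by
\[
\varepsilon:=\nu_1+\nu_3,\qquad\eta:=\nu_2+\nu_3,\qquad\text{so that}\quad\varepsilon+\eta=m-1 .
\]

Let $K_s(\lam)$ be the $s\times(s+1)$ block pencil with $-I_n$ on the diagonal and $\lam I_n$ on the superdiagonal, and let $\Lambda_s:=[\lam^s,\dots,\lam,1]^T\otimes I_n$. Then $K_s\Lambda_s=0$. An \emph{extended block Kronecker pencil} of $P(\lam)$ with parameters $(\varepsilon',\eta')$, where $\varepsilon'+\eta'=m-1$, has the form
\begin{equation}\label{eq:kron}
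\begin{bmatrix}N(\lam)&K_{\eta'}(\lam)^TZ\\Z'K_{\varepsilon'}(\lam)&0\end{bmatrix},\qquad
\Lambda_{\eta'}^TN(\lam)\Lambda_{\varepsilon'}=P(\lam),
\end{equation}
with constant square $Z$, $Z'$. It is a \emph{block Kronecker pencil} if $Z$ and $Z'$ are identity matrices. We use two known facts. Every proper GF pencil is a block Kronecker pencil of $P(\lam)$ up to block row and column permutations \cite[Section~7]{BDPSZ}. The right and left minimal indices of a block Kronecker pencil are those of $P(\lam)$ increased by $\varepsilon'$ and $\eta'$, respectively \cite{DLPV}.

\begin{theorem}\label{thm:kron}
Let $L(\lam)$ be a product pencil with a proper core whose shifts are $(\varepsilon,\eta)$.
\begin{itemize}
\item[(a)] If the assignments are nonsingular, the right and left minimal indices of $L(\lam)$ are those of $P(\lam)$ increased by $\varepsilon$ and $\eta$, respectively.
\item[(b)] If $L(\lam)$ is admissible, then up to block row and column permutations it is an extended block Kronecker pencil of $P(\lam)$ with parameters $(\varepsilon,\eta)$.
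\end{itemize}
\end{theorem}

\begin{proof}
The tuples $\sig$ and $\tau$ are admissible by Proposition~\ref{prop:egfp}. By \eqref{eq:blocks}, column level $j$ of $M^P_\sig$ or $M^P_\tau$ contains a coefficient of $P(\lam)$ exactly when the wire ending at level $j$ is a target somewhere in that tuple. By Proposition~\ref{prop:sip}, this happens exactly when the last index acting on level $j$ has seat $j$. For $\sig$ this means that $j\in\sig$ and $j$ is not followed by $j+1$. For $\tau$ it means that $j+1\in\omega$ and $j+1$ is not followed by $j$ in $\omega$. So the columns of $T(\lam)$ that contain a coefficient are the $\varepsilon+1$ levels of type 1 or 4. By transposition, the rows that contain one are the $\eta+1$ levels of type 2 or 4.

Apply the first known fact to a scalar polynomial with algebraically independent coefficients. It gives permutations $Q_1,Q_2$ such that $Q_1T(\lam)Q_2$ is a block Kronecker pencil, with parameters $(\varepsilon',\eta')$ say. By \eqref{eq:blocks}, the corresponding block permutations work for every $P(\lam)$. All coefficients lie in $N(\lam)$, so $\varepsilon\le\varepsilon'$ and $\eta\le\eta'$. Both pairs have sum $m-1$, hence they are equal. Part (a) now follows from the second known fact and strict equivalence.

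We have also shown that the columns of $N(\lam)$ come exactly from the levels at which a target of $\sig$ or of $\tau$ ends. Let $L(\lam)$ be admissible. Lemma~\ref{lem:unit}, applied to $w_0$ or $w_1$, gives $\e_j^TM_\zeta(Y)=\e_{\pi_\zeta(j)}^T$ for each such level $j$. The transposed statement holds for $M_\xi(X)$. Hence there are block permutations $Q_1',Q_2'$ with
\[
Q_1'M_\xi(X)Q_1^T=\begin{bmatrix}I&W'\\0&Z'\end{bmatrix},\qquad
Q_2^TM_\zeta(Y)Q_2'=\begin{bmatrix}I&0\\W&Z\end{bmatrix}.
\]
Therefore
\[
Q_1'L(\lam)Q_2'=\begin{bmatrix}N+K_\eta^TW+W'K_\varepsilon&K_\eta^TZ\\Z'K_\varepsilon&0\end{bmatrix}.
\]
Since $K_s\Lambda_s=0$, the leading block still satisfies the identity in \eqref{eq:kron}.
\end{proof}

\subsection{Bandwidth versus minimal indices}
For reduced pencils with a proper core, a narrow band forces both shifts to be large. The next theorem gives the exact relation.

\begin{theorem}\label{thm:trade}
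Let $A_0\ne0$. Let $p,q\ge1$ and $\varepsilon,\eta\ge0$ be integers with $\varepsilon+\eta=m-1$. The following are equivalent.
\begin{itemize}
\item[(a)] There is a reduced product pencil $L(\lam)$ with nonsingular assignments and a proper core with shifts $(\varepsilon,\eta)$, such that $\lb(L)\le p$ and $\ub(L)\le q$.
\item[(b)] There is a proper GF pencil with these properties.
\item[(c)] $(p+q)\,(1+\min\{\varepsilon,\eta\})\ge m-1$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Assume (a). Since $\sig$ and $\tau$ are subtuples of $w_0$ and $w_1$, Theorem~\ref{thm:band} bounds the lengths of their ascending runs by $p$ and of their descending runs by $q$. Cut $\{1:m-1\}$ between $j$ and $j+1$ whenever $j$ has type 1 or 3. This produces at most $\varepsilon+1$ intervals. Only types 2 and 4 occur inside an interval, so it consists of an ascending run of $\sig$ and, above it, a descending run of $\tau$, either of which may be empty. Hence $m-1\le(\varepsilon+1)(p+q)$. Cutting at types 2 and 3 gives the same bound with $\eta$. This proves (c).

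Assume (c). Reversing $\sig$ and $\omega$ exchanges the two shifts and the two bandwidths, and (c) is symmetric. So we may suppose that $\varepsilon\le\eta$. We list $\sig$ in increasing order and $\omega$ in decreasing order, with $0\in\sig$ and $m\in\omega$. Then type 1 does not occur. It remains to distribute $\{1:m-1\}$ between $\sig$ and $\omega$ so that $\nu_3=\varepsilon$ and the runs are short enough.

If $2(\varepsilon+1)\le m-1$, then (c) allows us to split $\{1:m-1\}$ into $\varepsilon+1$ intervals with sizes between $2$ and $p+q$. Split each interval into a nonempty lower part of size at most $p$, which goes to $\sig$, and a nonempty upper part of size at most $q$, which goes to $\omega$. Then $\nu_3=\varepsilon$, and Theorem~\ref{thm:band} gives $\lb\le p$ and $\ub\le q$.

Otherwise $\varepsilon=\lfloor(m-1)/2\rfloor$. Put $j\in\{1:m-1\}$ into $\sig$ if $j\equiv m-1\pmod 2$, and into $\omega$ if not. Then $\nu_3=\varepsilon$, and all runs have length at most $1$.
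\end{proof}

For example, under the assumptions of (a), a block penta-diagonal pencil increases every left and every right minimal index by at least $(m-5)/4$. The least integer allowed by this bound is attained as the smaller shift. Theorem~\ref{thm:trade} concerns reduced product pencils in their given block order, and makes no claim about other linearizations.

\appendix
\section{Proof of Proposition~\ref{prop:egfp}}\label{app:egfp}
Let $w$ be one of the tuples $w_0$, $w_1$ of an EGFP. We first establish three properties.

(i) \emph{The indices $j$ and $-j$ do not both occur in $w$.} This holds because $\sig$ and $\omega$ are disjoint.

(ii) \emph{The indices $j$ and $-(j+1)$ do not both occur in $w$.} A negative index $-(j+1)$ of $w_0$ lies in $\tau_1$ or $\tau_2$, so it is repeated in $\widehat\tau$. The SIP gives $-j\in\tau$, hence $j\notin w_0$. A nonnegative index $j$ of $w_1$ is repeated in $\widehat\sig$. The SIP gives $j+1\in\sig$, hence $-(j+1)\notin w_1$.

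(iii) \emph{Between two occurrences of an index $t$ in $w$ there is an occurrence of $t+1$.} The subtuples of $w$ of one sign are $\widehat\sig$ and $(\tau_1,\tau_2)$, or $(\sig_1,\sig_2)$ and $\widehat\tau$. Only the case of one occurrence in $\sig_1$ and one in $\sig_2$, and its analogue for $\tau_1,\tau_2$, needs an argument. In $\widehat\sig$ a third occurrence of $t$, in $\sig$, lies between these two. So at least two occurrences of $t+1$ lie between them, and at most one belongs to $\sig$. The argument for $\tau_1,\tau_2$ is the same.

The indices $m-1,m,-1,-0$ are never repeated. Hence the index $t+1$ in (iii) is inner. It equals $s(t)+1$ if $t$ is nonnegative, and $-s(t)$ if $t$ is negative.

By (i) and (ii), two different indices of $w$ can share a seat only if they are $m-1$ and $m$, or $-1$ and $-0$. If neither pair occurs, (iii) gives the signed SIP. If $m-1,m\in\sig$, the signed SIP fails for $w_0$, which does not contain $-(m-1)$. If $-1,-0\in\tau$, it fails for $w_1$, which does not contain $1$.

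It remains to show that $w$ is reduced. Delete its boundary indices. This does not change the crossings, and the resulting tuple has the signed SIP in all cases. Suppose that two wires cross at positions $k<l$, and that they do not cross each other in between. By Proposition~\ref{prop:sip}, $a_k=a_l$, and this wire is the source at each of its crossings up to position $l$. It moves in opposite directions at $k$ and $l$. So it moves in opposite directions at two successive crossings, which must involve the same levels $j-1$ and $j$. A source moves down at a positive index and up at a negative one, so both $j$ and $-j$ occur in $w$. This contradicts (i). \qed

\section{Proofs of Proposition~\ref{prop:env} and Lemma~\ref{lem:null}}\label{app:env}

\subsection{Proof of Proposition~\ref{prop:env}}
(a) Let $g_k(\ell)$ be the highest level occupied by the wires $0,\dots,\ell$ after position $k$, so that $g_0(\ell)=\ell$. Suppose that $t_k=\pm j$ is inner. If $g_{k-1}(\ell)=j-1$, then $g_k(\ell)=j$. If $g_{k-1}(\ell)=j$, the two wires that now cross have not crossed before. The lower one therefore started lower, so it is also among $0,\dots,\ell$, and $g_k(\ell)=j$. In all other cases, and at boundary indices, $g_k(\ell)=g_{k-1}(\ell)$.

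Thus $g_k(\ell)$ never decreases, and it increases by one exactly when $t_k$ is inner with $|t_k|=g_{k-1}(\ell)+1$. This is the greedy search for the longest subtuple $(\ell+1,\ell+2,\dots)$ of $|w|$. Hence $g_N(\ell)=g(\ell)$, which is the first claim.

A path can rise only by one level, from $j-1$ to $j$ at an index $\pm j$. By induction, a path that starts at a level at most $\ell$ is at a level at most $g_k(\ell)$ after position $k$. The second claim follows from \eqref{eq:paths}.

(b) Every wire $a'<a$ has $\pi_w(a')<\pi_w(a)$. Since $w$ is reduced, it never crosses wire $a$. So wire $a$ is at level $g_k(a)$ for every $k$, and it moves up at each of its crossings. By part (a), a path from level $a$ is never above wire $a$. To pass onto wire $a$ at a crossing, the path would have to be on the other wire just before the crossing, and that wire is above $a$. Hence a path that leaves wire $a$ cannot return to it. The only path from level $a$ to level $\pi_w(a)$ is the wire itself, and \eqref{eq:paths} gives the claim. \qed

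\subsection{Proof of Lemma~\ref{lem:null}}
By transposition we may assume that $k<l$. We may also assume that the matrices at all other boundary indices are nonsingular. Indeed, this holds after adding $\delta I_n$ to them for small $\delta\ne0$, and the nullity cannot decrease in the limit $\delta\to0$.

Let $v$ be the part of $w$ strictly between positions $k$ and $l$, and let $V$ be the corresponding product. Then $V$ is nonsingular, and $M_w(X)$ has the same nullity as
\[
R:=M_{t_k}(X_k)\,V\,M_{t_l}(X_l).
\]
If $\pi_v(m-1)=0$, then $b_k=a_l$, contrary to Proposition~\ref{prop:sip}. Hence $\pi_v^{-1}(0)<m-1$. The matrix $V^{-1}$ is a product of elementary matrices whose tuple $v'$ satisfies $|v'|=\rev(|v|)$. So $v'$ is reduced and $\pi_{v'}=\pi_v^{-1}$. Proposition~\ref{prop:env}(a) with $\ell=0$ gives $V^{-1}[0,m-1]=0$.

Let $X_kx=0$ and $y:=V^{-1}\e_{m-1}x$. Then $\e_0^Ty=0$, so $M_{t_l}(X_l)y=y$ and $Ry=\e_{m-1}X_kx=0$. These vectors $y$ form a subspace of dimension $\nul(X_k)$. Moreover, $R\e_0x'=0$ whenever $X_lx'=0$. The two subspaces meet only in $0$, because $\e_0^Ty=0$. Hence $\nul(R)\ge\nul(X_k)+\nul(X_l)$. \qed

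\end{document}
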